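# Bus operators under noise: a lock-in transition at the bus stops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herrera and López solve a game between two bus drivers on a circuit. They treat the route as a continuum of stops, and they state that their solution survives Gaussian noise in the displacement of the buses. We determine how far these simplifications hold for exact equilibria of the one-period game, when the initial gap lies strictly between zero and the escape distance and the noise level $\sigma$ tends to zero. In the continuum, the equilibrium is unique and each driver uses asymptotically $C_0\sigma^{-4/3}$ speeds, with $C_0$ explicit. With equally spaced stops, at a spacing of order $\sigma^{4/3}$, there is a sharp transition. Below an explicit critical spacing, the speeds in use have the same limiting density as in the continuum. Above it, every equilibrium has a central band with asymptotically one speed per stop, and the density jumps by a factor $\sqrt2$ at the ends of the band. In particular, the number of speeds is not monotone in the number of stops.

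## 1. Introduction

This work concerns the model of bus competition of Herrera and López [10], a directed version of Salop's circle [15]. Two drivers choose their speeds, and each earns the fares on the stretch of road between her bus and the next one. When the follower is close enough to overtake, [10] gives approximate equilibria in which she randomizes between her lowest speed and a whole interval of speeds.

Two simplifications accompany that result.

1. *No stops.* Passengers board anywhere. This is offered as an approximation to many evenly spread stops.
2. *No noise.* Section 3.4 of [10] adds independent Gaussian errors to the displacements, and states that the solution remains valid.

We examine the two together. With noise, exact equilibria exist and use finitely many speeds, so we can ask how many are needed and where they lie. Without stops, the answer is a $4/3$ power law with an explicit constant. Our main result gives the number of stops needed for this answer to be correct, and describes what replaces it when there are fewer by a constant factor. In that case the equilibrium locks onto the stops in a central range of speeds, and keeps its continuum density elsewhere. We know of no earlier result on such a transition.

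The noisy game without stops is a tournament in the sense of Lazear and Rosen [13], with linear costs, a head start and a cap on effort. Counting zeros to study finitely supported optimal strategies goes back to Karlin [12]. For logistic noise, Ewerhart and Sun [8] prove uniqueness, finiteness of the support and a lower bound on its size; see also [7]. The exponent $4/3$ was predicted by Abbott and Machta [1] for a one-player problem, the amplitude-constrained Gaussian channel. For that channel, [9] proves a lower bound of this order, and [16, 17] obtain the asymptotics, using heat flow, quadrature estimates and the parameter values at which atoms are born. Our Theorem 1 is a two-player counterpart of those results, and is the input to Theorem 2. The comparison principle in its proof builds on the theory of monosplines with prescribed zeros [4, 14]. We pass to the limit as one does for monotone schemes and viscosity solutions [3, 6]. The term lock-in is borrowed from the Frenkel–Kontorova model [5].

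Section 2 sets up the games, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2. The model

The route is a one-way circuit of length $D$. Players $\mathbf x$ and $\mathbf y$ choose speeds in $[v_{min},v_{max}]$ and keep them for a time $T$, where $Tv_{max}<D/2$. The *escape distance* is $d=T(v_{max}-v_{min})$. Player $\mathbf y$ starts at distance $d_0$ ahead of $\mathbf x$. We fix these parameters and assume

$$0<d_0<d,$$

which is case b) of [10, Theorem 1]. The final positions, modulo $D$, are

$$x_T=x_0+Tv_{\mathbf x}+\sigma Z_x,\qquad y_T=x_0+d_0+Tv_{\mathbf y}+\sigma Z_y,$$

where $Z_x,Z_y$ are independent standard normal variables and $\sigma>0$.

We identify a speed with its *target*, the mean final position measured from $x_0+Tv_{min}$. The targets of $\mathbf x$ form the interval $[0,d]$, and those of $\mathbf y$ form $[d_0,d_0+d]$. Fares and driving costs change utilities by a positive affine map, so we omit them.

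- **Continuum game.** Player $\mathbf x$ receives the expected length of the arc from $x_T$ forward to $y_T$.
- **Game with stops.** There are $D/\ell$ stops, at spacing $\ell$ and with arbitrary offset. Player $\mathbf x$ receives $\ell$ times the expected number of stops on that arc.

In both games $\mathbf y$ receives $D$ minus the utility of $\mathbf x$. Utilities are continuous, so mixed Nash equilibria exist, and they are the pairs of optimal strategies.

A family of finitely supported strategies has *profile* $f$ if, for every interval $I$,

$$\sigma^{4/3}\,\#\{\text{targets in } I \text{ used with positive probability}\}\longrightarrow\int_I f\qquad(\sigma\to0).$$

## 3. Results

Define

$$\Pi(\xi)=\Big(\frac{3\min\{\xi-d_0,\ d-\xi\}}{32\pi^2}\Big)^{1/3}\quad\text{on }[d_0,d],\qquad C_0=\int\Pi=\frac1{16}\Big(\frac{3(d-d_0)}{\sqrt\pi}\Big)^{4/3},$$

with $\Pi=0$ elsewhere.

### 3.1. The continuum game

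**Theorem 1. Continuum game.** *For small $\sigma$ there is a unique equilibrium. Players $\mathbf x$ and $\mathbf y$ use finite numbers $M$ and $N$ of speeds, with $N\le M\le N+1$. As $\sigma\to0$:*

*a) Both strategies have profile $\Pi$. In particular, $M\sim N\sim C_0\sigma^{-4/3}$.*

*b) The laws of the targets converge weakly. Both limits have density $1/D$ on $(d_0,d)$. The remaining mass of $\mathbf x$ is at $0$, while $\mathbf y$ has mass $d_0/D$ at $d_0$ and mass $1-d/D$ at $d$.*

*Proof.* See Appendix A. ∎

Part b) recovers one member of the family of strategies in [10], so the claim about noise is correct in this limiting sense. For fixed $\sigma$ those strategies cannot be $\varepsilon$-equilibria for all small $\varepsilon$, since their limit would be an equilibrium with infinite support.

### 3.2. The game with stops

**Theorem 2. Lock-in.** *Let $\sigma\to0$ and $\sigma^{4/3}/\ell\to\beta\in(0,\infty)$. Choose any equilibrium of each game with stops.*

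*a) Both strategies are finitely supported and have profile*

$$\Pi_\beta(\xi)=\begin{cases}\Pi(\xi)&\text{if }\Pi(\xi)\le\beta/\sqrt2,\\ \beta&\text{if }\Pi(\xi)>\beta/\sqrt2.\end{cases}$$

*b) Fix $0<\eta<1/2$. For all but a vanishing fraction of the stops in $\{\Pi>\beta/\sqrt2\}$, each player uses exactly one target within $\eta\ell$ of the point lying $\ell/4$ before the stop.*

*Proof.* See Appendix A. ∎

Thus the continuum gives the correct profile if and only if

$$\beta\ge\beta_c:=\sqrt2\max\Pi=\frac{\sqrt2}{4}\Big(\frac{3(d-d_0)}{\pi^2}\Big)^{1/3}.$$

For $\vartheta=\beta/\beta_c\le1$, integrating $\Pi_\beta$ shows that each driver uses asymptotically

$$\Big(\vartheta^4+\frac{4\sqrt2}{3}\,\vartheta(1-\vartheta^3)\Big)C_0\,\sigma^{-4/3}$$

speeds. The factor in brackets rises to about $1.15$ at $\vartheta\approx0.81$, and then falls to $1$. Adding stops can therefore reduce the number of speeds in use.

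The factor $\sqrt2$ has a simple origin. Whether a bus passes a stop depends on its own noise, of variance $\sigma^2$. Whether it passes its rival depends on both noises, of total variance $2\sigma^2$. A grid of stops and a grid of rival targets therefore produce comparable ripples in the utility when the stops are $\sqrt2$ times as dense.

## 4. Concluding remarks

In the terms of [10], noise breaks the overtaking range into finitely many speeds. When stops are sparse enough, the intermediate speeds are aimed at individual stops.

The results concern exact equilibria. The utility differences that cause lock-in are of order $\exp(-c\sigma^{-2/3})$, so the transition affects the structure of optimal play and has almost no effect on earnings. We have not treated unevenly spaced stops, spacings of other orders of magnitude, or the repeated game. We also leave open whether the equilibrium with stops is unique.

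## Appendix A. Computations

### A.1. Preliminaries

We measure lengths in units of $\sqrt2\sigma$ and put

$$L=\frac D{\sqrt2\sigma},\qquad a=\frac{d_0}D,\qquad b=\frac dD,\qquad R=\log L,\qquad\omega=L^{1/3}.$$

Thus $0<a<b<1/2$, and $L$ is large. Periodic means $L$-periodic, $\varphi$ is the standard normal density, and $J,J'$ denote fixed intervals with closure in $(a,b)$. Constants $c,C>0$ do not depend on $L$.

Let $B_0(x)=\frac12-\{x/L\}$, where braces denote the fractional part, and let $B=\varphi*B_0$. In the continuum game, targets $x,y$ give $\mathbf x$ the utility $L/2+LB(x-y)$. Let $L/2+v$ be the value of the game. Given an equilibrium, let $\mu,\nu$ be $L$ times the laws of the two targets, extended periodically. Put

$$H(x)=\int_{[0,L)}B_0(x-y)\,\nu(dy)-v,\qquad K(y)=\int_{[0,L)}B_0(y-x)\,\mu(dx)+v,$$

and $h=\varphi*H$, $k=\varphi*K$. Then $dH=\nu-dx$, $dK=\mu-dx$, $|H|,|K|\le L$ and $\int_0^L(h+k)=0$. The equilibrium conditions are

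$$h\le0\text{ on }[0,bL],\quad h=0\text{ on }\operatorname{supp}\mu,\qquad k\le0\text{ on }[aL,(a+b)L],\quad k=0\text{ on }\operatorname{supp}\nu.\tag{A.1}$$

Since $h,k$ are analytic and nonconstant, both strategies have finite support.

Write $Z(g)$ for the number of real zeros of a periodic analytic function in a period, counted with multiplicity. This number is even. We use Sturm's theorem for the heat equation on the circle (see [2]):

*If a nonzero periodic distribution is a limit of smooth periodic functions with at most $2q$ cyclic sign changes, then its convolution with $\varphi$ has $Z\le2q$.*

Multiplicities are included because a zero of order $m$ splits into $m$ simple zeros at slightly earlier times.

Let $\mathcal M_q$ consist of the periodic $g$ with $g'=\varphi*\rho-\text{const}$, where $\rho$ is a positive periodic measure supported on exactly $q$ points per period. These points are the *knots* of $g$. The theorems of Sturm and Rolle give $Z(g)\le2q$. We call $g$ *full* if equality holds.

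We have $h\in\mathcal M_N$ and $k\in\mathcal M_M$. Their derivatives are at least $-1$, and equal $-1+O(L^{-2})$ at distance $R$ or more from their knots. Hence, within a period, $\mu$ lives on $\{0\}\cup[aL-R,bL]$ and $\nu$ on $[aL,bL+R]$. Interior targets give multiple zeros in (A.1), so parity yields

$$2M-2\le Z(h)\le2N\le Z(k)\le2M.\tag{A.2}$$

In particular $N\le M\le N+1$. We call $\sigma$ *transitional* if both $h$ and $k$ are full. Otherwise exactly one is full, $Z(h)=2M-2$, and $Z(k)=2N$.

For a Schwartz function $w$, write $S_wH=\varphi*(wH)$. For any periodic $H,K$ of bounded variation, integration by parts gives

$$\int w\,(\varphi*K)\,dH=-\int S_wH\,dK-\int(S_{w'}H)K\,dx.\tag{A.3}$$

Consequently

$$Q(w):=\int w\,(\varphi*H)\,dK+\int w\,(\varphi*K)\,dH=\int\big(w\,(\varphi*H)-S_wH\big)dK-\int(S_{w'}H)K\,dx.\tag{A.4}$$

At an equilibrium, $Q(w)=-\int w(h+k)\,dx$. Finally, the normal tail beyond $|t|$ is at most $2\varphi(t)$, so

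$$|H-h|\le1+2\varphi*\nu=3+2h'.\tag{A.5}$$

**Lemma 1.** *On the intervals $[0,aL]$, $[aL,bL]$, $[bL,L]$, let $\bar h$ equal $-x$, $0$, $L-x$, and let $\bar k$ equal $aL-x$, $0$, $bL-x$, respectively. Then*

$$\int_0^L\big(|h-\bar h|+|k-\bar k|\big)=O(LR).$$

*For every $J$, the number of atoms of $\mu$ in $LJ$, divided by $L$, tends to infinity. The same holds for $\nu$.*

*Proof.* Integrate the bounds on $h'$ from $0$ and from $L$, where $h\le0$. Integrate those on $k'$ from $aL$ and from $bL+R$, where $k\le0$. This gives $h\le\bar h+O(R)$ and $k\le\bar k+O(R)$ outside a set of measure $O(R)$, on which all four functions are $O(L)$. Both $h+k$ and $\bar h+\bar k$ have integral zero, so the first claim follows.

For $[x,x+1]\subset[aL,bL]$, the inequalities $h\le0$, $h'\ge-1$ and (A.5) give

$$\nu([x,x+1])+\int_x^{x+1}|H|\le C(1+|h(x)|).$$

On any $LJ'$ we also have $|h(x)|\le\sqrt L+L^{-1/2}\int_{x-\sqrt L}^x|h|=O(\sqrt LR)$. The same bounds hold for $k,K,\mu$.

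Let $w$ be a fixed smooth cutoff function of $x/L$, supported in $(a,b)$ and equal to $1$ on $J$. Then

$$|wh-S_wH|+|S_{w'}H|\le\frac CL\int e^{-(x-y)^2/4}|H(y)|\,dy,$$

and the left side has Gaussian decay away from $\operatorname{supp}w$. So (A.4) gives $\int_{LJ}(|h|+|k|)=O(\sqrt LR^2)=o(L)$.

It remains to show that $\int_x^{x+1}|h|\ge c_m>0$ whenever $\nu$ has at most $m$ atoms in $[x,x+1]$. Otherwise, after translation, there would be such measures $\nu_i$ with $\varphi*\nu_i\to1$ as distributions on $(0,1)$. The convex functions

$$e^{x^2/2}\,\varphi*\nu_i(x)=\int e^{xy}\varphi(y)\,\nu_i(dy)$$

would converge pointwise there. By the continuity theorem for Laplace transforms, $\nu_i$ would tend vaguely to Lebesgue measure, which is impossible. ∎

### A.2. A comparison principle

Let $\mathcal Z_q$ be the convex set of nondecreasing sequences $z=(z_i)_{i\in\mathbb Z}$ with $z_{i+2q}=z_i+L$.

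**Lemma 2.** *For each $z\in\mathcal Z_q$ there is a unique full $g_z\in\mathcal M_q$ whose measure has mass $L$ per period, whose zeros are $z$, and which is nonnegative on each $[z_{2j-1},z_{2j}]$ and nonpositive on each $[z_{2j},z_{2j+1}]$. It depends continuously on $z$.*

*Label its knots $y_j(z)$ continuously, so that $y_j=jL/q$ when $z_i=(i+1)L/(2q)$. Then $z\le z'$ coordinatewise implies $y_j(z)\le y_j(z')$ for all $j$.*

*Proof.* A measure made of at most $q$ positive atoms, at most $q$ negative atoms and a constant density has at most $2q$ cyclic sign changes. Given two candidates $g,\hat g$, some $g-\lambda\hat g$ with $\lambda>0$ has an additional zero. It must then vanish identically, and the masses give $\lambda=1$.

Passing to limits of such measures shows that a nonzero element of

$$\mathcal V=\operatorname{span}\{1,\ B(\cdot-y_j),\ B'(\cdot-y_j):1\le j\le q\}$$

has at most $2q$ zeros. Write $g=c+\sum_jw_jB(\cdot-y_j)$ with $\sum_jw_j=L$. A first variation of $g$ lies in $\mathcal V$. If it vanishes at all $2q$ zeros of $g$, it is a multiple of $g$, and the mass constraint makes it zero. Apply the implicit function theorem to the divided differences at $2q$ consecutive $z_i$ spanning less than a period. It shows that the set of $z$ for which $g_z$ exists is open, and that $g_z$ depends smoothly on $z$.

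This set is also closed, since a limit has $2q$ zeros and hence still has $q$ distinct knots with positive weights. It contains the equally spaced sequence, for which $g_z$ is a positive multiple of $\sum_jB(\cdot-jL/q)$. So it is all of $\mathcal Z_q$. Convexity gives the continuous labelling.

For monotonicity we may assume that $z$ is strictly increasing. Translation invariance gives $\sum_{i=1}^{2q}\partial_iy_j=1$. Suppose one of these derivatives is negative. Then we can move two zeros $z_i,z_l$, with $i<l<i+2q$, at positive velocities so that $\dot y_j=0$.

For a suitable $\lambda$, the function $f=\dot g-\lambda g$ has no term at $y_j$, so $Z(f)\le2q-2$. It vanishes at the other $2q-2$ zeros of $g$, which are therefore its only zeros and are simple. Thus $f(z_i)f(z_l)$ has sign $(-1)^{l-i-1}$. But $f(z_i)f(z_l)=\dot z_i\dot z_l\,g'(z_i)g'(z_l)$ has sign $(-1)^{l-i}$, a contradiction. ∎

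To a full function we attach the counting functions

$$n(x)=\max\{j:y_j\le x\},\qquad m^+(x)=\max\{j:z_{2j-1}\le x\},\qquad m^-(x)=\max\{j:z_{2j}\le x\}.$$

We are free to add a common integer to all three.

Let $\psi$ be entire and real on $\mathbb R$, with $\psi(z+L)=\psi(z)+q$, and put $\kappa=2\pi\psi'$. We call $\psi$ *$\delta$-admissible* if there are numbers $\kappa_\pm,W$ such that

$$\delta^{-1}\le\kappa_-\le\kappa\le\kappa_+\text{ on }\mathbb R,\qquad W\kappa_-\ge4\kappa_+^2+2\log L,$$

$$|\kappa(z)-\kappa(\operatorname{Re}z)|\le\delta\kappa(\operatorname{Re}z)\quad\text{and}\quad\kappa_+|\kappa'(z)|\le\delta\qquad\text{for }|\operatorname{Im}z|\le2W.$$

Put $\chi(x)=\operatorname{Re}\psi(x+i\kappa(x))$. Then $\chi'=(1+O(\delta))\psi'$.

**Lemma 3.** *For each $0<\eta<1/4$ there is $\delta>0$ such that every full function in $\mathcal M_q$ and every $\delta$-admissible $\psi$ satisfy*

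$$\sup(n-\psi)\le\sup(m^+-\chi)+\tfrac14+\eta,\qquad\inf(n-\psi)\ge\inf(m^--\chi)+\tfrac14-\eta.$$

*Proof.* We construct a full function with knots $\psi^{-1}(\mathbb Z)$ and nearly double zeros. Put $\theta=2\pi\psi$, $\gamma=\cos\pi\eta$ and, for $|\operatorname{Im}z|\le W$,

$$A(z)=\frac2{\kappa(z)}\exp\Big(\frac{\kappa(z)^2}2+\frac i2\big[\theta(z+i\kappa(z))-\theta(z-i\kappa(z))\big]\Big).$$

The exponent equals $-\kappa(z)^2/2+O(\delta|\kappa(z)|)$, and differentiation gives $A'/A=O(\delta)$. Hence $|A|\le1$, $A\ge e^{-\kappa^2}$ on $\mathbb R$, and $p:=1-\gamma A'=1+O(\delta)$.

Let $\rho$ give mass $p/\psi'$ to each point of $\psi^{-1}(\mathbb Z)\cap\mathbb R$. Poisson summation gives $\rho=p\sum_me^{im\theta}$. Moving the contour, for $0<y\le W$ we get

$$\varphi*\rho(x)=1-\gamma\,\varphi*A'(x)+2\operatorname{Re}\int_{\operatorname{Im}z=y}\varphi(x-z)\frac{pe^{i\theta}}{1-e^{i\theta}}\,dz.$$

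Subtract from $pe^{i\theta}/(1-e^{i\theta})$ its mean over a horizontal period, and let $G$ be the periodic primitive of the result with mean zero. Then

$$\hat g(x)=-\gamma\,\varphi*A(x)+2\operatorname{Re}\int_{\operatorname{Im}z=y}\varphi(x-z)G(z)\,dz$$

belongs to $\mathcal M_q$ and has measure $\rho$.

The modulus of $e^{i\theta(x+iy)}$ decays in $y$ at rate at least $(1-\delta)\kappa(x)$. Integrating down from height $W$ gives

$$G(x+iy)=(1+O(\delta))\frac{e^{i\theta(x+iy)}}{i\kappa(x)}+O\big((L+W)e^{-3W\kappa_-/4}\big),\qquad1\le y\le W.$$

The last term is $O(e^{-2\kappa_+^2})$. Now take $y=\kappa=\kappa(x)$ and $z=x+i\kappa+t$. Then

$$\varphi(x-z)=\varphi(t)e^{\kappa^2/2-i\kappa t},\qquad\theta(z)=\theta(x+i\kappa)+\kappa t+O(\delta|t|+\delta t^2),$$

and $\kappa/\kappa(x+t)=1+O(\delta|t|)$. Since also $\varphi*A=(1+O(\delta))A$, we obtain

$$\hat g=A\cdot\big(\sin2\pi\chi-\gamma+O(\delta)\big).$$

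So $\hat g$ is positive where $\chi\in\mathbb Z+\frac14$ and negative where $\chi\in\mathbb Z-\frac14$. It is therefore full. Its two zeros $\hat z_{2j-1}<\hat z_{2j}$ around $\chi^{-1}(j+\frac14)$ satisfy $|\chi-j-\frac14|<\eta$.

To identify the labels, replace $(\psi,\gamma)$ by $((1-s)qz/L+s\psi,\ s\gamma)$ for $s\in[0,1]$. Admissibility and the sign alternation persist, and $s=0$ gives the equally spaced case of Lemma 2. By continuity, $\psi(y_j(\hat z))=j$.

Add a constant to $\psi$ so that $\sup(m^+-\chi)=-\frac14-\eta$. Then $\chi(z_{2j-1})\ge j+\frac14+\eta$ for all $j$, so $\hat z\le z$. Lemma 2 gives $\psi(y_j(z))\ge j$, that is, $n\le\psi$. The second inequality follows in the same way by arranging $\hat z\ge z$. ∎

**Lemma 4.** *Suppose $\sigma$ is small and not transitional. Let $g\in\mathcal M_q$ be the one of $h,k$ that is not full, and let $I_0=[(b-1)L/2,\ aL/2]$. There is a full $g^*\in\mathcal M_{q-1}$ with the same zeros and signs as $g$ outside $I_0+L\mathbb Z$, whose knots alternate with those of $g$ in $(0,L)$.*

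*Proof.* The functions $h-\bar h$ and $k-\bar k$ are monotone on $(0,aL)$ and on $(bL,L)$. By Lemma 1 they are $O(R)$ at the midpoints of these intervals. So $g$ takes values of order $L$, with opposite signs, at the ends of $I_0$. Since $Z(h)=2M-2$ and $Z(k)=2N$, it has exactly one zero in $I_0$.

Move this zero to a position $t$, let $t$ increase to infinity, and keep the other $2q-3$ zeros fixed. Lemma 2 gives a continuous family of full functions $g_t\in\mathcal M_{q-1}$ whose knots increase to infinity.

We have $g-g_t=\varphi*\Delta_t$, where $\Delta_t$ is a step function that can jump down only at the $q-1$ knots of $g_t$. By parity $Z(g-g_t)\ge2q-2$, so $\Delta_t$ has at least that many sign changes. Hence $|\Delta_t|\le2L$, and $\Delta_t$ jumps from a positive to a negative value at every knot of $g_t$. In particular, a knot of $g$ lies strictly between any two knots of $g_t$.

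If $g=k$, choose $t$ so that $0$ is a knot of $g_t$. The point $0$ is also a knot of $k$, because $Z(h)=2M-2$. The other knots therefore alternate. Moreover $\Delta_t>0$ on $((b-1)L,0)$ and $\Delta_t<0$ on $(0,aL-R)$. So $g_t$, like $k$, is negative at the left end of $I_0$ and positive at the right end.

If $g=h$, let $I\supset I_0$ be the closed interval between two consecutive knots of $h$. It never contains two knots of $g_t$. The value of $\Delta_t$ inside $I$ is positive when one knot leaves $I$, and negative when the next enters. Choose an intermediate $t$ at which it vanishes. Then the knots alternate, and $g_t=h+o(1)$ on $I_0$.

In both cases $g_t$ has the signs of $g$ at the ends of $I_0$. So the moved zero lies in $I_0$ modulo $L$, and we take $g^*=g_t$. ∎

**Proof of Theorem 1.**

Part b) follows by rescaling the first claim of Lemma 1 to a circle of length $1$ and differentiating.

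For uniqueness, suppose $\mathbf x$ has two optimal strategies, and take their average as $\mu$. The difference of the corresponding functions $k$ is the convolution of $\varphi$ with a step function having at most $M$ steps. It has at least $2N-1>M$ zeros, so it vanishes. The argument for $\mathbf y$ uses $2M-2>N$. Both inequalities hold for large $L$ by Lemma 1 and (A.2).

We turn to a). Let $g_1=h$ and $g_2=k$, replacing the one that is not full, if any, as in Lemma 4. Then $g_i$ has $q_i=N+O(1)$ knots. Denote its counting functions by $n_i,m_i^\pm$, normalized by $n_1(0)=0$ and $n_2(0)=m_1^+(0)$. Put

$$E^\pm(x_1,x_2)=(n_2-m_1^\pm)(x_1)+(n_1-m_2^\pm)(x_2)-\tfrac12.$$

By (A.1), (A.2) and Lemma 4, each bracket has bounded oscillation on $[-2L,2L]$. On $(aL,bL)$ we have $g_i\le0$, so $m_i^+=m_i^-$ there.

For transitional $\sigma$, the targets account for all but at most three of the $2M+2N$ zeros. So there is at most one additional double zero in $(aL,bL)$. The two brackets are constant there, except for at most one unit jump in one of them. For other $\sigma$ there is no additional double zero. Then one bracket is constant and, by Lemma 4, the other takes two consecutive values. In either case,

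$$E^+=E^-\in\{e,e+1\}\ \text{ on }(aL,bL)^2,\qquad\text{for some }e\in\mathbb Z+\tfrac12.\tag{A.6}$$

Let $\psi_i$ be admissible with increment $q_i$, and let $x_i$ maximize $m_i^+-\chi_i$. Adding the inequalities of Lemma 3 for $g_1$ and $g_2$ gives

$$E^+(x_1,x_2)\le(\psi_2-\chi_1)(x_1)+(\psi_1-\chi_2)(x_2)+2\eta.\tag{A.7}$$

If instead $x_i$ minimizes $m_i^--\chi_i$ to within $\eta$, the reverse inequality holds for $E^-$, with $-4\eta$ in place of $2\eta$.

**Step 1: $N=O(L^{4/3})$.** We have $h'(0)\le-\frac12$ and $|h'(z)|\le CLe^{(\operatorname{Im}z)^2/2}$, so Jensen's formula gives $N=O(L^2)$. Fix $\eta=1/8$ and take

$$\psi_i(z)=\frac{q_iz}L\pm\alpha\cos2\pi\Big(\frac zL-\frac b2\Big),\qquad\alpha=c\min\{N,L^3/N\}.$$

These are admissible when $W$ is a large multiple of $L$ and $c$ is small.

All but $O(1)$ zeros of $g_i$ in a period lie in $[0,bL+R]$, and $\chi_i'\to\infty$ by Lemma 1. So we can take $x_i\in[-1,bL+R+1]$. There the cosine is bounded below by a positive constant, because $b<1/2$. Also

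$$\psi_i-\chi_i=\mp\alpha\cos2\pi\Big(\frac xL-\frac b2\Big)\cdot\Big(\cosh\frac{2\pi\kappa_i(x)}L-1\Big).$$

Use (A.7) with the upper sign and its reverse with the lower sign. This gives

$$|E^+(0,0)|+c\,\alpha N^2/L^4\le C.$$

Hence $E^\pm$ is bounded on $[-2L,2L]^2$, and $\min\{N^3/L^4,\ N/L\}=O(1)$. Since $N/L\to\infty$, the claim follows.

**Step 2: the limit inequality.** Pass to a subsequence along which $e$ is constant, $N/L^{4/3}\to\Lambda\ge0$, and $n_1(Lt)/N\to F(t)$ at continuity points. Here $F$ is nondecreasing and right-continuous, $F(t+1)=F(t)+1$, and $dF$ is carried by $[a,b]+\mathbb Z$. Put $\Gamma=4\pi^2\Lambda^3/3$.

By Lemma 1, we can choose $G_L\to\infty$ so slowly that $G_LL$ is of smaller order than the number of atoms of $\mu$, and of $\nu$, in every $LJ$. Let $P$ be smooth and nondecreasing with $P(t+1)=P(t)+1$. Let $P_L$ be its convolution with a normal density of standard deviation $L^{-1/4}$, and put

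$$\psi_i(z)=G_Lz+(q_i-G_LL)P_L(z/L),\qquad W=L^{3/4}.$$

On $|\operatorname{Im}z|\le2W$ we have $\kappa_i^{(j)}=O(L^{1/3-j})$ for $j\le2$. On $\mathbb R$, positivity of $\kappa_i$ gives $\kappa_i'^2\le2\kappa_i\sup|\kappa_i''|$. Taylor's formula then yields $|\kappa_i(z)-\kappa_i(\operatorname{Re}z)|\le CL^{-1/12}\kappa_i(\operatorname{Re}z)$. So $\psi_i$ is eventually $\delta$-admissible for every $\delta$. Moreover, uniformly in $x$,

$$\psi_i-\chi_i=\tfrac12\kappa_i^2\psi_i''+o(1)=\tfrac12\Gamma\,(P'^3)'(x/L)+o(1).$$

Lemma 3 now gives $\sup(n_1-\psi_1)-\sup(n_2-\psi_2)=O(1)$. Take $P$ that climbs by $1$ on a short interval and is constant on the rest of the period. This shows that $n_2(Lt)/N$ also tends to $F$, and hence so do all $m_i^\pm(Lt)/N$.

The limit points of $x_i/L$ in (A.7) therefore maximize $F-P$. If both $x_i/L$ tend to $t$, then

$$\limsup E^+(x_1,x_2)\le\Gamma\,(P'^3)'(t).\tag{A.8}$$

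This also applies when $P$ is defined only near $t$, $P'(t)>0$, and $F-P$ has a local maximum at $t$. Indeed, we may assume $P(t)=F(t)$ and make the maximum strict by adding a quartic term. We then extend $P$ so that it climbs quickly just to the right of a small neighbourhood of $t$. This makes $t$ the only global maximizer modulo $1$. We obtain the following rule.

(★) *Suppose that, at each point of an open interval, $P'>0$ and $\Gamma(P'^3)'$ is less than the lower limit of $E^+$ at that point. Then $F-P$ has no local maximum in the interval. Hence, once $F-P$ has increased between two points, it goes on increasing to their right.*

Symmetrically, if $\Gamma(P'^3)'$ exceeds the upper limit of $E^-$, then $F(t-)-P(t)$ has no local minimum, and any increase propagates to the left.

**Step 3: upper bound.** Suppose $\Gamma>0$. If $P'>0$, then $F-P$ decreases just to the right of $b$. So if (★) applies on an interval reaching past $b$, then $dF\le P'dt$ on that interval.

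Since $E^+$ is bounded, this first shows that $F$ is Lipschitz. Next choose $\Gamma P'^3$ close to $\max\{-e,0\}(b-t)$, with slope less than $e$ on $(a,b)$ and less than $\inf E^+$ very near $b$. By (A.6), this choice and the symmetric one at $a$ give

$$\Gamma F'^3\le\min\big\{\max\{e+1,0\}(t-a),\ \max\{-e,0\}(b-t)\big\}\quad\text{a.e. on }(a,b).$$

As $F$ is not constant, $e=-\frac12$. Thus

$$\Gamma F'(t)^3\le\tfrac12\min\{t-a,\ b-t\}.\tag{A.9}$$

**Step 4: equality along transitional values.** Suppose the subsequence consists of transitional values. After a further extraction, one point divides $(a,b)$ into two intervals, possibly one empty, such that $E^\pm$ has a constant limit on each. Let $(t_0,t_1)$ be one of them, and let $e'\in\mathbb Z+\frac12$ be the limit. Assume $e'\ge\frac12$. The case $e'\le-\frac12$ is its mirror image, using minima.

We claim that $F$ is strictly increasing on $(t_0,t_1)$. Suppose it is constant on a neighbourhood of $[t',t'']\subset(t_0,t_1)$. Take $P=0$ on $[t''-1,t']$, strictly increasing to $1$ on $[t',t'']$. Modulo $1$, the limit points of $x_i/L$ lie in $(t''-1,t']$.

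None of them is less than $t'$. Otherwise we could move $x_i$ to the right across some $LJ$, with $J\subset(t_0,t')$. This would raise $\chi_i$ by at most $G_LL+O(1)$, and would raise $m_i^+$ by much more. So both $x_i/L$ tend to $t'$. Then (A.8) gives $e'\le0$, a contradiction.

Now take $t_0<t'<t''$ close to $t_0$. Choose $P'>0$ so small on $[t',t'']$ that $F-P$ increases from $t'$ to $t''$. Continue $P$ subject to $\Gamma(P'^3)'<\frac12$. By (★), $dF\ge P'dt$ on $(t'',t_1)$.

If $\Gamma=0$, we could make $P'$ arbitrarily large, which is absurd. So $\Gamma>0$, and $\Gamma F'^3\ge\frac12(t-t_0)$ on $(t_0,t_1)$. Summing over the two intervals and using convexity of $s\mapsto s^{4/3}$, we get

$$\Gamma^{1/3}=\int_a^b\Gamma^{1/3}F'\ge2\int_0^{(b-a)/2}(t/2)^{1/3}\,dt.$$

Hence (A.9) is an equality, that is,

$$\Lambda F'=\frac{\kappa_0}{2\pi},\qquad\kappa_0(t):=\big(3\pi\min\{t-a,\ b-t\}\big)^{1/3}.\tag{A.10}$$

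In the original units this is the profile $\Pi$.

**Step 5: all values of $\sigma$.** By uniqueness, the equilibrium is weakly continuous in $\sigma$. So $M+N$ is lower semicontinuous, while $\frac12(Z(h)+Z(k))$ is upper semicontinuous by Hurwitz's theorem. The latter equals $M+N$ at transitional values, and $M+N-1$ otherwise.

It follows that the non-transitional values form an open set on which $M+N$ is locally constant. Near a transitional value, $M+N$ varies by at most $1$. Since $M+N\to\infty$, transitional values accumulate at $0$.

Thus each small $\sigma$ lies between two transitional values, both tending to $0$ with $\sigma$, at which $M+N$ differs by at most $1$ from its value at $\sigma$. Step 4 then gives $N\sim C_0\sigma^{-4/3}$ without restriction. So $\Lambda$ has the same value along every subsequence. This forces equality in (A.9), and (A.10) always holds. ∎

### A.3. Exponentially small functions

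In the game with stops, put $\Omega=2\pi\sqrt2\sigma/\ell$. Then $\Omega/\omega$ tends to a number $\kappa_*>0$, and $\kappa_0(t)/\kappa_*=\Pi(Dt)/\beta$.

The number of stops on an arc is a difference of integer parts, and the noise of each bus has variance $\frac12$ in our units. So the utility of $\mathbf x$ is $L/2+LB(x-y)+r(x)-r(y)$, where

$$r(x)=-\sum_{m\ge1}\frac2{m\Omega}\,e^{-m^2\Omega^2/4}\sin m\Omega(x-o)$$

and $o$ is the position of a stop. The maximum of $r$ is $r_*\sim2\Omega^{-1}e^{-\Omega^2/4}$. It is attained on a lattice $\mathcal L=p_0+(2\pi/\Omega)\mathbb Z$, lying asymptotically a quarter spacing before the stops. For large $L$,

$$r_*-r(x)\ge r_*\sin^2\frac{\Omega(x-p_0)}2.\tag{A.11}$$

We keep $\mu,\nu,h,k$ for the continuum equilibrium, and write $\tilde\mu,\tilde\nu$ for an equilibrium with stops. The latter satisfies (A.1) with

$$\tilde h=f_1+r-r_*,\qquad\tilde k=f_2+r-r_*,\qquad f_1=\varphi*\tilde H,\quad f_2=\varphi*\tilde K,$$

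where $d\tilde H=\tilde\nu-dx$, $d\tilde K=\tilde\mu-dx$ and $|\tilde H|,|\tilde K|\le2L$. Playing each equilibrium against the other gives, over a period,

$$\int|\tilde h|\,d\mu+\int|\tilde k|\,d\nu+\int|h|\,d\tilde\mu+\int|k|\,d\tilde\nu=\int r\,d(\tilde\mu+\tilde\nu-\mu-\nu)\le4Lr_*.\tag{A.12}$$

Below, $u=\varphi*U$ denotes any of $h,k,f_1,f_2$, and $dU=\rho-dx$. We always have $|u(x+iy)|\le2Le^{y^2/2}$. We record four tools.

*Smallness.* We call $u$ *$\kappa$-small* on an open interval $J$ if $|u|\le e^{-(\kappa^2/2-o(1))\omega^2}$ on $LJ'$ for every compact $J'\subset J$. The two-constants theorem in a long rectangle then gives

$$|u(x+i\omega y)|\le e^{(\kappa|y|-\kappa^2/2+o(1))\omega^2}\qquad(x\in LJ',\ |y|\le\kappa).\tag{A.13}$$

*Frequency cutoff.* Fix an entire function $V$ with $\hat V=1$ on $[-\frac34,\frac34]$ and $|V(x+iy)|\le Ce^{|y|-|x|^{2/3}}$. One can take $\hat V$ supported in $[-1,1]$ and of Gevrey class $4/3$. Put $V_\Theta(x)=\Theta V(\Theta x)$. The Fourier transform of $\varphi-V_\Theta*\varphi$ vanishes for $|\xi|\le3\Theta/4$. Hence, on any fixed horizontal strip,

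$$u=V_\Theta*u+O(Le^{-0.27\,\Theta^2}).\tag{A.14}$$

Taking $\Theta$ to be a large multiple of $\omega$ shows that $\int_{LJ'}|u|$ may replace $\sup_{LJ'}|u|$ in the definition of smallness.

*Flatness.* We call $\rho$ *$\kappa$-flat* on a set if, for some fixed $\delta>0$, all $x$ in the set and all $|\xi|\le\kappa\omega$,

$$\Big|\int\varphi(x-t)e^{i\xi t}\,dU(t)\Big|=e^{-\xi^2/2}|u'(x+i\xi)|\le e^{-\delta\omega^2}.$$

By (A.13) and Cauchy's estimate, $\kappa$-smallness implies $\kappa'$-flatness on $LJ'$ for every $\kappa'<\kappa$.

If $\rho$ is $\kappa$-flat at $x$, it integrates $\varphi(x-\cdot)f$ as Lebesgue measure does, up to $O(e^{-\delta\omega^2}\|\hat f\|_1)$, whenever $f$ has spectrum in $[-\kappa\omega,\kappa\omega]$. Write $\operatorname{sinc}t=\sin t/t$. The choice $f=1$ shows that an interval of flatness has mass equal to its length plus $O(1)$. The Fejér kernel $f(t)=\operatorname{sinc}^2(\kappa\omega(t-x)/2)$ gives $\rho(\{x\})\le(2\pi+o(1))/(\kappa\omega)$. So, on an interval $I$ of $\kappa$-flatness whose length is of order $\omega$,

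$$\#\{\text{atoms of }\rho\text{ in }I\}\ge(\kappa-o(1))\,\frac{\omega|I|}{2\pi}.\tag{A.15}$$

*Weights.* Let $w$ be the convolution of a smooth cutoff $w_0$ with a normal density of variance $\Sigma^2-1$. Let $\zeta$ have independent standard normal real and imaginary parts. Then

$$S_wU(x)=\mathbb E\big[w_0(x+\Sigma\operatorname{Re}\zeta)\,u(x+\zeta/\Sigma)\big],\qquad u(x)=\mathbb E\,u(x+\zeta/\Sigma).\tag{A.16}$$

It suffices to check this for $w_0=e^{i\eta x}$ and $U=e^{i\xi x}$. In that case both sides of the first identity equal $e^{i(\xi+\eta)x}e^{-\Sigma^2\eta^2/2-\xi\eta-\xi^2/2}$.

We also use compactness of subharmonic functions [11, Theorem 4.1.9]. On a domain, a sequence that is locally uniformly bounded above either tends locally uniformly to $-\infty$, or has a subsequence converging in $L^1_{loc}$ to a subharmonic function. In the second case the Riesz measures converge. Continuous upper bounds for the limit on a compact set then hold for the subsequence up to $o(1)$.

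**Lemma 5.** *On every open $J$, the functions $h$ and $k$ are $\kappa_J$-small, where $\kappa_J=\inf_J\kappa_0$. For compact $J'\subset J$,*

$$\int_{LJ'}\big(|f_1|+|f_2|\big)\le CLr_*+e^{-(\kappa_J^2/2-o(1))\omega^2}.\tag{A.17}$$

*In particular, $f_1$ and $f_2$ are $\min\{\kappa_J,\kappa_*/\sqrt2\}$-small on $J$.*

*Proof.* Let $\kappa\in[0,\kappa_J]$ be the largest number for which $h$ and $k$ are both $\kappa$-small on $J$. Suppose $\kappa<\kappa_J$. We claim that there are $\gamma,\tau>0$, with $\tau\ge16\kappa$ and depending only on $\kappa$ and $\kappa_J$, such that every $LJ'$ with compact $J'\subset J$ eventually contains a point $x_*$ satisfying

$$|h(z)|\le e^{-(\kappa^2/2+\gamma)\omega^2}\qquad\text{for }|\operatorname{Re}z-x_*|\le\tau\omega,\ |\operatorname{Im}z|\le\gamma\omega.\tag{A.18}$$

Suppose first that $\kappa=0$. By (A.10), we can choose $x_*$ with at least $\kappa_J\tau\omega^2/\pi$ zeros of $h$ within distance $\tau\omega$. Divide out these zeros and use the maximum principle on the disc of radius $8\tau\omega$. On the disc of radius $2\tau\omega$ this gives

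$$|h|\le2Le^{32\tau^2\omega^2}(3/7)^{\kappa_J\tau\omega^2/\pi},$$

which proves the claim for small $\tau$.

If $\kappa>0$, choose $x_*$ with at least $(2\kappa_J-o(1))\omega^2/\pi$ zeros within distance $\omega$. Write $y=\operatorname{Im}z$, and consider a subsequential limit of

$$\omega^{-2}\log|h(x_*+\omega z)|-\kappa|y|+\kappa^2/2$$

that is not identically $-\infty$. By (A.13) it is nonpositive on $|y|<\kappa$. The Riesz measure of $\kappa|y|$ is $(\kappa/\pi)dx$, and the atoms of $\mu$ are double zeros of $h$. So (A.15) shows that the limit is subharmonic. Its Riesz mass on $[-1,1]$ is at least $2(\kappa_J-\kappa)/\pi$. The Riesz decomposition in the strip bounds it above by a negative constant on each compact subset, and (A.18) follows.

Choose such points $x_1,x_2$ near the two ends of $LJ$. Let $w_0$ equal $1$ on $[x_1,x_2]$ and vanish outside $[x_1-1,x_2+1]$, with bounded derivative. Fix $\Sigma\ge2$ with $\Sigma^2\ge\tau/\gamma$. By (A.16),

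$$|wh-S_wH|+|S_{w'}H|\le C\,\mathbb E\Big[\mathbf 1_{\{\min_i|x-x_i|\le\Sigma|\zeta|+1\}}\big(|h(x)|+|h(x+\zeta/\Sigma)|\big)\Big].$$

When $|\zeta|<\tau\omega/(2\Sigma)$, we use (A.18). When $\tau\omega/(2\Sigma)\le|\zeta|\le\omega^2$, (A.13) and the general growth bound show that both values of $h$ are at most

$$\exp\Big(-\frac{\kappa^2\omega^2}2+\frac{\kappa\omega|\zeta|}\Sigma+\frac{|\zeta|^2}{2\Sigma^2}+o(\omega^2)\Big)\le\exp\Big(-\frac{\kappa^2\omega^2}2+\frac{|\zeta|^2}4+o(\omega^2)\Big).$$

Larger $|\zeta|$ contribute $O(e^{-c\omega^4})$. Since $\zeta$ has density $e^{-|\zeta|^2/2}/2\pi$, (A.4) gives

$$\int_{x_1}^{x_2}(|h|+|k|)\le e^{-(\kappa^2/2+\gamma'-o(1))\omega^2},\qquad\gamma'=\min\Big\{\gamma,\frac{\tau^2}{16\Sigma^2}\Big\}.$$

The gain $\gamma'$ does not depend on how close $x_1/L$ and $x_2/L$ are to the ends of $J$. This contradicts the maximality of $\kappa$.

For (A.17), let $w_0$ be a fixed smooth cutoff function of $x/L$, supported in $J$ and equal to $1$ near $J'$. Take $\Sigma=\omega$. By (A.12),

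$$\int w|\tilde h|\,dx=\int wf_1\,dK+O(Lr_*).$$

By (A.13) and (A.16), both $S_wK$ and $S_{w'}K$ are at most $e^{-(\kappa_J^2/2-o(1))\omega^2}$, and they have negligible tails outside $LJ$. So (A.3) gives the same bound for $\int wf_1\,dK$. The proof for $f_2$ is identical. ∎

**Lemma 6.** *Let $x_L/L\to t\in(a,b)$ and $\kappa>0$. Suppose $u$ is $\kappa'$-small near $t$ for every $\kappa'<\kappa$. Let $u^\circ=u$ or, provided $\kappa<\kappa_*/\sqrt2$, let $u^\circ=u+r-r_*$. Suppose $u^\circ$ has at least $(\kappa-o(1))|I|\omega^2/\pi$ zeros in $x_L+\omega I$ for each fixed interval $I$. Then, along a subsequence, one of the following holds.*

*a) For each $I$, that number of zeros is $(\kappa+o(1))|I|\omega^2/\pi$. Moreover, for each $\delta>0$, eventually*

$$\int_{|x-x_L|\le\delta\omega}|u|\ge e^{-(\kappa^2/2+\delta)\omega^2}.$$

*b) For some $\delta>0$, the measure $\rho$ is $(\kappa+\delta)$-flat on $[x_L-\delta\omega,\ x_L+\delta\omega]$.*

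*Proof.* Choose $\kappa_1>\kappa$, with $\kappa_1<\kappa_*/\sqrt2$ if $u^\circ\ne u$. Write $y=\operatorname{Im}z$, and let $\Psi$ be a subsequential limit of

$$\Psi_L(z)=\max\big\{\omega^{-2}\log|u(x_L+\omega z)|,\ \kappa_1|y|-\kappa_1^2/2\big\}-\kappa|y|+\kappa^2/2.$$

By (A.13) and the general growth bound, $\Psi\le\frac12\max\{|y|-\kappa,0\}^2$.

For small $|y|$ we have $|r-r_*|\le e^{(\kappa_*|y|-\kappa_*^2/4+o(1))\omega^2}$. So replacing $u$ by $u^\circ$ changes $\Psi_L$ by $o(1)$ near the real axis. By the hypothesis on zeros, any limit of $\omega^{-2}\log|u^\circ(x_L+\omega z)|-\kappa|y|$ is subharmonic or $-\infty$. Hence $\Psi$ is subharmonic near the real axis, and it is clearly subharmonic elsewhere. By the maximum principle, either $\Psi\equiv0$ or $\Psi<0$ on the strip $|y|<\kappa$.

Suppose $\Psi\equiv0$. Then $\omega^{-2}\log|u^\circ(x_L+\omega z)|$ tends to $\kappa|y|-\kappa^2/2$ near the axis, and convergence of the Riesz measures gives the count in a). If the integral bound failed, we would have $\Psi_L\le-c$ on half of $[-\delta,\delta]$. The two-constants theorem in an upper half-disc would then contradict $\Psi\equiv0$.

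Suppose $\Psi<0$ in the strip. By Hopf's lemma, $\Psi$ is bounded above by a negative multiple of the distance to the boundary in a disc tangent to the strip at $i\kappa$. Its mean on a small circle of radius $s$ about $i\kappa$ is therefore at most $-cs+s^2/2$. So $\Psi(i\kappa)<0$, and likewise $\Psi(-i\kappa)<0$. By upper semicontinuity, $\Psi\le-c$ on a neighbourhood of the segment $[-i\kappa,i\kappa]$. Since $\kappa|y|-\kappa^2/2\le y^2/2$, Cauchy's estimate gives b). ∎

**Proof of Theorem 2.**

We treat $\tilde\mu$. The proof for $\tilde\nu$ is the same with the players exchanged.

At height $\Omega/2$, the function $r$ has modulus of order $\Omega^{-1}e^{\Omega^2/4}$, while $|f_1|\le2Le^{\Omega^2/8}$. So $|\tilde h(x+i\Omega/2)|\ge1$. Also $|\tilde h(z)|\le CLe^{(\operatorname{Im}z)^2}$. By Jensen's formula,

$$\tilde\mu\text{ has }O(\omega^2)\text{ support points in every interval of length }2\omega.\tag{A.19}$$

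As in the continuum game, the only target of either player outside $[aL-R,bL+R]$ is possibly $0$. By (A.19), we may ignore small neighbourhoods of $a$, of $b$ and of the points where $\kappa_0=\kappa_*/\sqrt2$. Two cases remain.

**Case 1: $\kappa_0<\kappa_*/\sqrt2$ on the closure of $J$.** Divide $LJ$ into intervals of length $2\omega$. By Lemma 5 and (A.15), each contains at least $(\kappa_0-o(1))\omega^2/\pi$ atoms of each of $\mu,\nu,\tilde\mu,\tilde\nu$, with $\kappa_0$ evaluated at its rescaled centre. By (A.10), this bound is asymptotically an equality for $\mu$ in all but a vanishing fraction of the intervals. Call these intervals good.

By (A.19), it suffices to prove the same equality for $\tilde\mu$ along any sequence of good intervals. Let their centres be $x_L$, assume $x_L/L\to t$, and put $\kappa=\kappa_0(t)$.

Apply Lemma 6 to $u=u^\circ=k$, whose zeros include the doubled atoms of $\nu$. Alternative b) and (A.15) would give $\mu$ too many atoms for a good interval. So a) holds for $k$.

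Next apply Lemma 6 to $u=f_1$ and $u^\circ=\tilde h$. Suppose b) holds, so that $\tilde\nu$ is $(\kappa+\delta)$-flat for $|x-x_L|\le\delta\omega$, where we may take $\delta<\kappa$. For these $x$, Parseval's identity gives

$$\int\varphi(x-s)^2k(s)\,d\tilde H(s)=\frac1{2\pi}\int\widehat{\big(\varphi(x-\cdot)k\big)}(-\xi)\ \widehat{\big(\varphi(x-\cdot)\,d\tilde H\big)}(\xi)\,d\xi.$$

For $|\xi|\le(\kappa+\delta)\omega$, the first factor is at most $e^{-(\kappa^2/2-o(1))\omega^2}$ and the second is at most $e^{-c\omega^2}$. For larger $|\xi|$, the second factor is $O(L)$. Shifting the contour by $\delta\omega$ and using (A.13) bounds the first by

$$\exp\big((\delta^2/2+\kappa\delta-\kappa^2/2+o(1))\omega^2-\delta\omega|\xi|\big).$$

So the whole integral is at most $e^{-(\kappa^2/2+c)\omega^2}$ in modulus.

By (A.12), and because $\kappa^2/2<\kappa_*^2/4$, a bound of the same form holds for $\int\varphi(x-s)^2|k|\,d\tilde\nu$. Since $d\tilde H=\tilde\nu-ds$ and $k\le0$ on $[aL,bL]$, it also holds for $\int\varphi(x-s)^2|k|\,ds$. Integrating in $x$ contradicts a) for $k$.

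Hence a) holds for $\tilde h$. The atoms of $\tilde\mu$ are double zeros of $\tilde h$, so the interval contains at most $(\kappa+o(1))\omega^2/\pi$ of them. This gives the profile $\Pi$ in this case.

**Case 2: $\kappa_0>\kappa_*/\sqrt2$ on the closure of $J$.** By Lemma 5, on a neighbourhood of the closure of $J$ the functions $f_1,f_2$ are $(\kappa_*/\sqrt2)$-small, and the left side of (A.17) is $O(Lr_*)$.

We first bound the number of atoms from above. At height $\omega y$, with $0<|y|<\kappa_*/\sqrt2$, the first harmonic of $r$ dominates the rest of $\tilde h$ by (A.13). So, for any $x_L\in LJ$,

$$\omega^{-2}\log|\tilde h(x_L+\omega z)|\longrightarrow\kappa_*|y|-\kappa_*^2/4$$

in $L^1_{loc}$ on that strip. Convergence of the Riesz measures shows that $\tilde\mu$ has at most $(1+o(1))\Omega|LJ|/2\pi$ atoms in $LJ$. This is asymptotically the number of stops there.

Next we show that $\tilde\mu$ concentrates near $\mathcal L$. Let $w_0$ be a fixed smooth cutoff function of $x/L$, equal to $1$ near the closure of $J$ and supported where $\kappa_0>\kappa_*/\sqrt2$. Take $\Sigma=\omega$. By (A.16),

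$$|wf_1-S_w\tilde H|+|S_{w'}\tilde H|\le\frac{C\omega}L\,\mathbb E\big[(1+|\zeta|)\big(|f_1(x)|+|f_1(x+\zeta/\omega)|\big)\big].$$

The left side is negligible at distance $cL$ from $\operatorname{supp}w_0$. Within that distance, $|\tilde K|\le4$ by (A.5), so unit intervals have bounded $|d\tilde K|$-measure. For $|\zeta|\le C\omega$, (A.14) with $\Theta=\Omega$ bounds the integral of $|f_1(x+\zeta/\omega)|$ over this region, against $|d\tilde K|+dx$, by $Ce^{C|\zeta|}\omega Lr_*$. Larger $|\zeta|$ are negligible. Thus (A.4) gives

$$\int wf_1\,d\tilde K+\int wf_2\,d\tilde H=O(\omega^2r_*)=o(Lr_*).\tag{A.20}$$

We have $f_1=\tilde h\le0$ on $\mathcal L\cap[aL,bL]$. A contour shift by $\Omega$ bounds the Fourier transform of $wf_1$ at $m\Omega$, for $m\ne0$, by $CL^2e^{\Omega^2/2-|m|\Omega^2}$. Poisson summation therefore gives $\int wf_1\,dx\le o(r_*)$. On the other hand, $f_1=r_*-r$ on $\operatorname{supp}\tilde\mu$. The same statements hold for $f_2$ and $\tilde\nu$. With (A.11) and (A.20), they yield

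$$\int w(x)\sin^2\frac{\Omega(x-p_0)}2\,d(\tilde\mu+\tilde\nu)(x)=o(L).\tag{A.21}$$

Finally we show that almost every lattice point is used. For $p\in\mathcal L\cap LJ$, put

$$\phi_p(x)=\operatorname{sinc}\frac{\Omega(x-p)}2\ \operatorname{sinc}^2\frac{\Omega(x-p)}{20}.$$

This function has integral $2\pi/\Omega$ and spectrum in $[-0.6\,\Omega,\ 0.6\,\Omega]$. Since $0.6<1/\sqrt2$, flatness gives

$$\int\varphi(x-p)\,\phi_p(x)\,d\tilde\mu(x)=\frac{2\pi\varphi(0)+o(1)}\Omega.$$

Call $p$ empty if $\tilde\mu$ has no atom within $2\pi\eta/\Omega$ of it. For an empty $p$, on the support of $\tilde\mu$ we have

$$|\phi_p(x)|\le C_\eta\Big|\sin\frac{\Omega(x-p_0)}2\Big|\,(1+\Omega|x-p|)^{-3}.$$

Sum over the empty points, and apply the Cauchy–Schwarz inequality and (A.21). The number of empty points is then $o(\Omega L)$.

Together with the upper bound, this shows that all but a vanishing fraction of the points of $\mathcal L\cap LJ$ have exactly one atom within $2\pi\eta/\Omega$, and that only $o(\Omega L)$ other atoms lie in $LJ$. This proves b), and gives the profile $\beta$ in this case. ∎
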